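# Positive definite kernels from Alpha-Beta Log-Determinant divergences: a two-parameter Wallach set

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work determines when the exponential of an Alpha-Beta Log-Determinant (Log-Det) divergence is a positive definite kernel. The candidates are the kernels $K_{r,s}(A,B)=\det[\cosh(\frac r2\log AB^{-1})]^{-s}$, $r,s>0$. On $n\times n$ Hermitian positive definite matrices, we prove that $K_{r,s}$ is positive definite if and only if either $r$ and $s$ are both integers, or $s$ lies in the Wallach set and $\lfloor r\rfloor s\ge n-1$. The line $r=1$ is the classical Gindikin–Wallach theorem for the Stein kernel. For real matrices we obtain necessary conditions and sufficient conditions, which agree when $r<1$ or $r$ is an integer. For positive definite unitized trace class operators the classification is complete over both fields.

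## 1. Introduction

Kernel methods for covariance matrices and covariance operators need positive definite kernels. The Stein divergence supplies a widely used affine-invariant example [3, 5, 6]. It is one member of the family of Alpha-Beta Log-Det divergences of Cichocki, Cruces and Amari [2], whose parameters can be learned from data [7]. Minh [1] extended this family to operators on a Hilbert space. Exponentials of these divergences were proposed as kernels in [2], but the admissible parameters were not identified there. Identifying them is the purpose of this work.

**Alpha-Beta Log-Det kernels.** Let $\mathbb P_n(\mathbb F)$ be the set of $n\times n$ positive definite matrices over $\mathbb F=\mathbb R$ or $\mathbb C$. Let $t_1,\dots,t_n$ be the logarithms of the eigenvalues of $AB^{-1}$. For $\alpha,\beta>0$ and $r\ne0$, the divergence of [1, Eq. (19)] is

$$D_r^{(\alpha,\beta)}(A,B)=\frac1{\alpha\beta}\sum_{j=1}^n\log\frac{\alpha e^{r\beta t_j/(\alpha+\beta)}+\beta e^{-r\alpha t_j/(\alpha+\beta)}}{\alpha+\beta}.\tag{1}$$

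The divergence $D^{(\alpha,\beta)}$ of [2] is the case $r=\alpha+\beta$.

*Remark 1.* A real positive definite kernel is symmetric, and (1) is symmetric only when $\alpha=\beta$. In that case it is even in $r$. It is therefore enough to study, for $\sigma>0$,

$$K_{r,s}(A,B)=\exp\big[-\sigma D_r^{(\alpha,\alpha)}(A,B)\big]=\prod_{j=1}^n\cosh\Big(\frac{rt_j}2\Big)^{-s},\qquad r>0,\quad s=\frac{\sigma}{\alpha^2}.\tag{2}$$

Write $\mathbb N=\{1,2,\dots\}$, and set $g=\frac12$ for $\mathbb F=\mathbb R$ and $g=1$ for $\mathbb F=\mathbb C$. The closest earlier results are the following.

1. The case $r=1$ is the Stein kernel. It is positive definite on $\mathbb P_n(\mathbb F)$ exactly when $s/g$ belongs to the Wallach set $\mathcal W_n=\mathbb N\cup[n-1,\infty)$. This goes back to Gindikin, Berezin, Rossi–Vergne and Wallach (see [4]), and was stated for the Stein divergence by Sra [3]. Other values of $r$ do not reduce to this one, since $(AB^{-1})^r$ and $A^rB^{-r}$ generally have different spectra.

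2. The limit $r=2\alpha\to0$ is the Gaussian kernel of the affine-invariant distance. Da Costa, Mostajeran, Ortega and Said [8] showed that it is never positive definite on $\mathbb P_n(\mathbb C)$, $n\ge2$. Other invariant kernels are constructed in [9] by prescribing a nonnegative spherical transform.

3. In infinite dimensions, the determinants $\det(e^{i\eta/2}A+e^{-i\eta/2}B)^{-g}$ are, after normalization, spherical functions in Olshanski's theory [10]. Nessonov [11] proved that the known list of spherical functions is complete in the complex case. We use these determinants when $r$ is an integer.

**Contributions of this work.** Our main result is the exact set of parameters $(r,s)$ for Hermitian matrices of every size. To our knowledge, it was previously known only on the line $r=1$. Necessity comes from an operation that removes one pole of a multiplicative kernel at the cost of one dimension. It works over both fields and needs no integrability. Sufficiency comes from a non-vanishing theorem for determinants of products of Gamma functions, proved with the argument principle. As a consequence, we also settle the question for the operator divergences of [1].

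**Organization.** Section 2 states the main results. Section 3 describes the removal of poles, and Section 4 gives the sufficient conditions. The proofs are collected in Appendix A.

## 2. Summary of main results

A kernel $K$ is called *positive definite* if all matrices $(K(x_i,x_j))$ are positive semidefinite.

**Definition 1 (Critical dimension).** *For $r,s>0$, let*

$$N(r,s)=\begin{cases}1,& r<1,\\ \lfloor s\rfloor+1,& r\ge1,\ s\notin\mathbb N,\\ \lfloor r\rfloor s+1,& r>1,\ r\notin\mathbb N,\ s\in\mathbb N,\\ \infty,& r,s\in\mathbb N.\end{cases}\tag{3}$$

**Theorem 1 (Hermitian matrices).** *The kernel $K_{r,s}$ is positive definite on $\mathbb P_n(\mathbb C)$ if and only if $n\le N(r,s)$. Equivalently,*

$$(r,s)\in\mathbb N^2,\qquad\text{or}\qquad s\in\mathcal W_n\ \text{ and }\ \lfloor r\rfloor\,s\ge n-1.\tag{4}$$

For example, when $n=4$ the admissible parameters are:

- $s=1$ and $r\in\{1,2\}\cup[3,\infty)$;
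- $s=2$ and $r\in\{1\}\cup[2,\infty)$;
- $s\ge3$ and $r\ge1$.

*Remark 2.* On the line $s=1$, condition (4) reads $r\in\mathcal W_n$. The Wallach set thus appears a second time, now in the parameter of the divergence.

**Theorem 2 (Real matrices).** *On $\mathbb P_n(\mathbb R)$, the kernel $K_{r,s}$ is positive definite if $n\le N(r,s)$, and is not positive definite if $n>N(r,2s)$. If $r<1$ or $r\in\mathbb N$, it is positive definite if and only if $n\le N(r,2s)$.*

*Remark 3.* For real matrices and non-integer $r>1$, the range $N(r,s)<n\le N(r,2s)$ is not decided here.

Over both fields, the Stein divergence is exactly the threshold at which kernels begin to exist.

**Corollary 1.** *Let $n\ge2$ and $\alpha,\beta>0$. The kernel $\exp[-\sigma D^{(\alpha,\beta)}]$ is positive definite on $\mathbb P_n(\mathbb F)$ for some $\sigma>0$ if and only if $\alpha=\beta\ge\frac12$. In that case every $\sigma\ge(n-1)\alpha^2$ is admissible.*

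**Infinite-dimensional case.** Let $\mathcal H$ be a separable infinite-dimensional Hilbert space over $\mathbb F$. As in [1], $\mathrm{PTr}(\mathcal H)$ consists of the positive invertible operators $A+\gamma I$ with $A$ trace class, and $\mathrm{PTr}(\mathcal H)(\gamma)$ is the subset with $\gamma$ fixed. Put $u=\log(\gamma/\mu)$ and $c(t)=\log\cosh(rt/2)$. Let $t_j$ be the logarithms of the eigenvalues of $(I+A/\gamma)(I+B/\mu)^{-1}$. Then [1, Eq. (45)] can be written

$$\alpha^2D_r^{(\alpha,\alpha)}[(A+\gamma I),(B+\mu I)]=c(u)+\sum_j\big[c(u+t_j)-c(u)-c'(u)t_j\big].\tag{5}$$

**Theorem 3 (Operators).** *Let $\alpha,r,\sigma,\gamma>0$ and $s=\sigma/\alpha^2$.*

1. *The kernel $\exp[-\sigma D_r^{(\alpha,\alpha)}]$ is positive definite on $\mathrm{PTr}(\mathcal H)(\gamma)$ if and only if $r\in\mathbb N$ and $s/g\in\mathbb N$.*
2. *It is never positive definite on the whole of $\mathrm{PTr}(\mathcal H)$.*

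For regularized covariance operators on a reproducing kernel Hilbert space, the kernels in the first part can be evaluated from Gram matrices by [1, Theorem 25].

## 3. Multiplicative kernels and the removal of poles

Let $(a,b)$ be a bounded interval. We call $\varphi$ *admissible on* $(a,b)$ if it is holomorphic in the strip $a<\operatorname{Re}\theta<b$ and positive on $(a,b)$. For $\theta_0\in(a,b)$, define on $\mathbb P_n(\mathbb F)$ the kernel

$$K^n_{\varphi,\theta_0}(A,B)=\prod_{j=1}^n\varphi(\theta_0-it_j).$$

The kernel (2) corresponds to $\varphi(\theta)=\cos(r\theta/2)^{-s}$ on $(-\pi/r,\pi/r)$, with $\theta_0=0$.

**Proposition 1.** *Whether $K^n_{\varphi,\theta_0}$ is positive definite does not depend on $\theta_0$. When it is, write $\varphi\in\mathcal P_n$. Then $\mathcal P_{n+1}\subset\mathcal P_n$, and every $\varphi\in\mathcal P_1$ is bounded away from zero on $(a,b)$.*

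In particular, membership in $\mathcal P_n$ is unchanged if $\varphi$ is restricted to a narrower strip, or continued to a wider strip on which it is admissible.

**Theorem 4 (Removal of a pole).** *Let $n\ge2$ and let $\varphi\in\mathcal P_n$ be admissible on $(a,b)$. Suppose that $(b-\theta)^\kappa\varphi(\theta)\to C$ as $\theta\to b$ in the strip, where $\kappa,C>0$. Then $b-a\le2\pi$, and*

$$\varphi(\theta)\,\sin^g\Big(\frac{b-\theta}2\Big)\in\mathcal P_{n-1}.\tag{6}$$

Iterating Theorem 4 gives all the necessary conditions at once.

**Theorem 5 (Necessity).** *If $K_{r,s}$ is positive definite on $\mathbb P_n(\mathbb F)$, then $n\le N(r,s/g)$.*

## 4. Sufficient conditions

### 4.1. Integer values of $r$

Here the kernel factors into determinants, and Gindikin's theorem applies to each factor.

**Proposition 2.** *If $r\in\mathbb N$ and $s/g\in\mathcal W_n$, then $K_{r,s}$ is positive definite on $\mathbb P_n(\mathbb F)$.*

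### 4.2. Non-integer values of $r$

Put $p=n-1$, $h=1/r$ and $\rho_j=j-\frac{n+1}2$ for $1\le j\le n$. When $hp<s$, Euler's Beta integral gives

$$f_j(x):=\frac1{2\pi}\int_{\mathbb R}\frac{e^{(h\rho_j-ix)y}}{(2\cosh\frac y2)^{s}}\,dy=\frac{\Gamma(\frac s2+h\rho_j-ix)\,\Gamma(\frac s2-h\rho_j+ix)}{2\pi\,\Gamma(s)}.\tag{7}$$

Let $\Delta_s(x)=\det(f_j(x_l))_{j,l=1}^n$ on the chamber $x_1<\dots<x_n$. We say that $\Delta_s$ has *constant phase* if it is a constant multiple of a nonnegative function.

**Proposition 3.** *Suppose that $hp<s$ and $\Delta_s$ has constant phase. Then $K_{r,s+k}$ is positive definite on $\mathbb P_n(\mathbb C)$ for $k=0,1,2,\dots$*

The following result is the main step in the proof of Theorem 1.

**Theorem 6 (Non-vanishing of the Gamma determinant).** *Let $p\ge1$ and assume one of the following:*

- *(a) $p<s<p+1$ and $h<1$;*
- *(b) $s\in\{1,\dots,p\}$ and $h\lceil p/s\rceil<1$.*

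*Then $\Delta_s$ has no zero on the chamber, and it has constant phase.*

## Appendix A. Proofs of main results

### Appendix A.1. Proofs for the removal of poles

We prove Proposition 1 and Theorem 4. The first lemma is a classical continuation principle, whose proof we include.

**Lemma 1.** *Let $\Omega\subset\mathbb C^m$ be a connected open set meeting $\mathbb R^m$, and let $K(z,w)$ be holomorphic in $(z,\bar w)$ on $\Omega\times\Omega$. If $K$ is positive definite on $\Omega\cap\mathbb R^m$, then it is positive definite on $\Omega$.*

*Proof of Lemma 1.* Call $(z_1,\dots,z_k)\in\Omega^k$ good if the infinite matrix
$$\big(\partial_z^\mu\partial_{\bar w}^\nu K(z_i,z_j)\big)_{(i,\mu),(j,\nu)}$$
is positive semidefinite. Real tuples are good, because the derivatives are limits of finite differences in real directions. The set of good tuples is closed by continuity. It is also open: by Taylor's formula, each finite section of the matrix at a nearby tuple is a limit of matrices $TQT^*$, where $Q$ is a finite section of the matrix at the given tuple. Since $\Omega^k$ is connected, every tuple is good. $\square$

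**Lemma 2.** *Let $\varphi$ be admissible on $(a,b)$, with $-\pi\le a<0<b\le\pi$, and suppose that $K^n_{\varphi,0}$ is positive definite. Let $\Omega$ be the set of complex $n\times n$ matrices $Z$, symmetric if $\mathbb F=\mathbb R$, such that $v^*Zv$ lies in the open sector $a/2<\arg z<b/2$ for all nonzero $v\in\mathbb C^n$. Then*
$$K(Z,W)=\det\varphi\big(-i\log(Z(W^*)^{-1})\big)$$
*is positive definite on $\Omega$.*

*Proof of Lemma 2.* The set $\Omega$ is open and convex in the complexification of the space of self-adjoint matrices. Its real points form $\mathbb P_n(\mathbb F)$. If $Zv=\lambda W^*v$ with $v\neq0$, then $\lambda=v^*Zv/\overline{v^*Wv}$ has argument in $(a,b)$. So $K$ is well defined by the holomorphic functional calculus, and Lemma 1 applies. $\square$

*Proof of Proposition 1.* Suppose that $K^n_{\varphi,\theta_0}$ is positive definite. Translate so that $\theta_0=0$, and intersect the interval with $(-\pi,\pi)$. Lemma 2, applied to the matrices $e^{i\theta_1/2}A$, shows that $K^n_{\varphi,\theta_1}$ is positive definite for each $\theta_1$ in this intersection. Finitely many such steps reach any point of $(a,b)$.

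Restriction to the matrices $\operatorname{diag}(1,A)$ gives $\mathcal P_{n+1}\subset\mathcal P_n$.

For $n=1$, Lemma 2 at the points $e^{ix},e^{iy}$ gives
$$\varphi(\theta_0+x+y)^2\le\varphi(\theta_0+2x)\,\varphi(\theta_0+2y)$$
for every $\theta_0$ and small real $x,y$. Thus $\log\varphi$ is convex, and hence bounded below, on $(a,b)$. $\square$

*Proof of Theorem 4.* We first prove (6) on a narrow strip adjacent to $b$. After restricting and translating, assume that $-\pi<a<0<b<\pi$.

*Step 1: a limiting kernel.* For $(u,x,A)\in(0,\infty)\times\mathbb F^{n-1}\times\mathbb P_{n-1}(\mathbb F)$ and small $\epsilon>0$, put

$$z=e^{i(b/2-\epsilon^2u)},\qquad Z=\begin{pmatrix}1&0\\ \epsilon x&I\end{pmatrix}\begin{pmatrix}z&0\\0&A\end{pmatrix}\begin{pmatrix}1&\epsilon x^*\\0&I\end{pmatrix}\in\Omega .$$

Define $z'$ and $W$ from $(u',y,B)$ in the same way, and let $\xi=x-y$. The eigenvalues of $Z(W^*)^{-1}$ are the roots $\lambda$ of

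$$\det\begin{pmatrix}z-\lambda\bar z'&\epsilon z\xi^*\\ \epsilon z\xi&A+\epsilon^2z\xi\xi^*-\lambda B\end{pmatrix}=0 .$$

As $\epsilon\to0$, one root tends to $e^{ib}$ and the others tend to the eigenvalues of $AB^{-1}$. Let
$$M=ie^{-ib/2}A-ie^{ib/2}B .$$
Its Hermitian part is $\sin(b/2)(A+B)>0$, so $M^{-1}$ exists and also has positive definite Hermitian part. By the Schur complement formula, the first root satisfies

$$\lambda=\frac z{\bar z'}\Big[1-\epsilon^2z\,\xi^*(A+\epsilon^2z\xi\xi^*-\lambda B)^{-1}\xi\Big]=\frac z{\bar z'}\big[1-i\epsilon^2\xi^*M^{-1}\xi+o(\epsilon^2)\big].$$

Hence $-i\log\lambda=b-\epsilon^2(u+u'+\xi^*M^{-1}\xi)+o(\epsilon^2)$, and

$$\epsilon^{2\kappa}K(Z,W)\longrightarrow C\,(u+u'+\xi^*M^{-1}\xi)^{-\kappa}\,K^{n-1}_{\varphi,0}(A,B).$$

By Lemma 2, the limit is positive definite in $(u,x,A)$.

*Step 2: integration.* Apply $\partial_u^k\partial_{u'}^k$, which preserves positive definiteness, and set $u=u'=\frac12$. We find that

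$$(1+\xi^*M^{-1}\xi)^{-\kappa-2k}\,K^{n-1}_{\varphi,0}(A,B)\tag{A.1}$$

is positive definite in $(x,A)$. Take $k$ so large that it is integrable in $\xi$. For any matrices $A_i$ and scalars $c_i$, the sum of $c_i\bar c_j$ times (A.1) at $(A_i,A_j)$ is a continuous, integrable, positive definite function of $\xi$. Its integral is therefore nonnegative. So the integral of (A.1) over $\xi$ is a positive definite kernel in $(A,B)$.

To compute it, write $A=T\operatorname{diag}(e^{t_j/2})T^*$ and $B=T\operatorname{diag}(e^{-t_j/2})T^*$ with $T\in GL_{n-1}(\mathbb F)$. Then $M=T\operatorname{diag}(m_j)T^*$, where $m_j=2\sin\frac{b+it_j}2$ has positive real part. The substitution $\xi=T\eta$ gives

$$\int_{\mathbb F^{n-1}}(1+\xi^*M^{-1}\xi)^{-\kappa-2k}d\xi=C'(\det A\det B)^{g/2}\prod_jm_j^{\,g},\qquad C'>0 .$$

This follows by scaling when all $m_j>0$, and by analytic continuation when all $\operatorname{Re}m_j>0$. Dividing by $(\det A\det B)^{g/2}$ proves (6).

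*Step 3: the width of the strip.* Return to the original interval $(a,b)$. The function in (6) is admissible on $(\max(a,b-2\pi),b)$. If $b-2\pi>a$, it tends to zero at the left endpoint, contrary to Proposition 1. $\square$

### Appendix A.2. Proof of the necessary condition

*Proof of Theorem 5.* We may assume $n\ge2$. Put $q=s/g$, $a=-\pi/r$ and $b_l=(2l-1)\pi/r$. By hypothesis, $\varphi_0(\theta)=\cos(r\theta/2)^{-gq}$ belongs to $\mathcal P_n$ on $(a,b_1)$. Theorem 4 gives $b_1-a\le2\pi$, that is, $r\ge1$.

Suppose that $q\notin\mathbb N$ and $n\ge\lfloor q\rfloor+2$. Apply Theorem 4 at $b_1$ a total of $\lfloor q\rfloor+1$ times, with $\kappa=gq,\ g(q-1),\dots,g(q-\lfloor q\rfloor)$. The resulting function belongs to $\mathcal P_1$ and tends to zero at $b_1$. This contradicts Proposition 1.

Suppose now that $q\in\mathbb N$, $r\notin\mathbb N$ and $n\ge kq+2$, where $k=\lfloor r\rfloor$. For $0\le l\le k$, let

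$$E_l(\theta)=\frac1{\cos(r\theta/2)}\prod_{i=1}^l\sin\frac{b_i-\theta}2 .$$

For $1\le i\le l$, both $b_i-a$ and $b_{l+1}-b_i$ are at most $2\pi k/r<2\pi$. Hence $E_l$ is holomorphic and zero-free in the strip over $(a,b_{l+1})$. It is positive on that interval and has a simple pole at $b_{l+1}$. So $\varphi_l=E_l^{gq}$ is admissible on $(a,b_{l+1})$.

If $l<k$ and $\varphi_l\in\mathcal P_{n-lq}$, then $q$ applications of Theorem 4 at $b_{l+1}$ give $\varphi_{l+1}\in\mathcal P_{n-(l+1)q}$. By induction, $\varphi_k\in\mathcal P_2$. Theorem 4 then requires
$$b_{k+1}-a=2\pi(k+1)/r\le2\pi,$$
which is false. $\square$

### Appendix A.3. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Let $\eta_l=\pi(r+1-2l)/r\in(-\pi,\pi)$ for $1\le l\le r$. Factoring $e^{rt}+1$ as a polynomial in $e^t$ gives
$$2\cosh\frac{rt}2=\prod_{l=1}^r2\cosh\frac{t+i\eta_l}2 .$$
The non-real factors occur in conjugate pairs. Therefore

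$$K_{r,s}(A,B)=2^{ns}(\det A\det B)^{rs/2}\prod_{l=1}^r\det\big(e^{i\eta_l/2}A+e^{-i\eta_l/2}B\big)^{-s}.$$

By Gindikin's theorem [4, Theorem VII.3.1], for $s/g\in\mathcal W_n$ there is a positive measure $\nu$ on the positive semidefinite matrices such that $\det Z^{-s}=\int e^{-\operatorname{tr}ZX}d\nu(X)$ on the tube $\operatorname{Re}Z>0$. The $l$-th determinant factor thus equals $\int F_A\overline{F_B}\,d\nu$, where $F_A(X)=\exp(-e^{i\eta_l/2}\operatorname{tr}AX)$. Each factor is positive definite, and so is the product. $\square$

*Proof of Proposition 3.* Let $V(x)=\prod_{j<l}(x_l-x_j)$. For $\lambda\in\mathbb R^n$, the Gelfand–Naimark spherical function

$$\Phi_\lambda(A,B)=\frac{V(\rho)}{V(i\lambda)}\,\frac{\det(e^{i\lambda_jt_k})}{\det(e^{\rho_jt_k})},$$

extended by continuity, is a positive definite kernel on $\mathbb P_n(\mathbb C)$ with $\Phi_\lambda(A,A)=1$ (see [12, Chapter IV] and [9, Proposition 2]). Fourier inversion in (7) gives
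$$e^{\rho_jt}\Big(2\cosh\frac{rt}2\Big)^{-s}=\int f_j(x)e^{irxt}dx .$$
Taking determinants and using Andréief's identity, we obtain

$$2^{-ns}K_{r,s}(A,B)=\int_{x_1<\dots<x_n}\frac{V(irx)}{V(\rho)}\,\Delta_s(x)\,\Phi_{rx}(A,B)\,dx .\tag{A.2}$$

This holds first for distinct $t_k$, and then everywhere by continuity, since the $f_j$ decay exponentially. The weight multiplying $\Phi_{rx}$ has constant phase. Setting $A=B$ shows that its integral is $2^{-ns}>0$. The weight is therefore nonnegative, and $K_{r,s}$ is positive definite.

Replacing $s$ by $s+1$ convolves each $f_j$ with $1/(2\cosh\pi x)$. By Andréief's identity again,

$$\Delta_{s+1}(x)=\int_{y_1<\dots<y_n}\det\Big(\frac1{2\cosh\pi(x_j-y_l)}\Big)\Delta_s(y)\,dy .$$

The determinant in the integrand is positive by Cauchy's formula. So $\Delta_{s+1}$ has constant phase, and induction finishes the proof. $\square$

### Appendix A.4. Proofs for the Gamma determinant

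We prove Theorem 6. Throughout, (a) or (b) is assumed. In both cases $h<1$ and $hp<s<p+1$.

**Notation.** Let $v(\theta)=(\cos\frac{h\theta}2,\sin\frac{h\theta}2)$ and $\omega(\theta)=\sin\frac{h\theta}2$. Let $\mathcal T$ be the space of real homogeneous polynomials of degree $p$ in $v(\theta)$. Its complexification has the basis $e^{ih\rho_j\theta}$, $1\le j\le n$.

Each $S\in\mathcal T$ has a unique *polar form* $S[\xi_1,\dots,\xi_p]$, which is symmetric, linear in each $v(\xi_i)$, and satisfies $S[\theta,\dots,\theta]=S(\theta)$. In the arguments of a polar form, $\xi^{(k)}$ denotes $\xi$ repeated $k$ times.

Let $w(\theta)=(2\cos\frac\theta2)^{-s}$ for $|\operatorname{Re}\theta|<\pi$, continued to the upper half-plane as $e^{is\theta/2}(1+e^{i\theta})^{-s}$. For $P\in\mathcal T$, define the real function

$$G_P(x)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}P(\theta)w(\theta)e^{x\theta}d\theta .$$

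The complex-linear extension of $P\mapsto G_P$ sends $e^{ih\rho_j\theta}$ to $f_j$.

In case (a), put $\tau_1=\dots=\tau_p=\pi$. In case (b), put $\tau_i=(2\lceil i/s\rceil-1)\pi$ for $i\in\mathbb Z$, which lists the poles of $w$ with multiplicity. For $0\le j\le p$, let $\mathcal T_j\subset\mathcal T$ consist of the multiples of $\prod_{i=1}^j\omega(\tau_i-\theta)$. These spaces decrease, and $\dim\mathcal T_j=n-j$.

Fix $x\in\mathbb R$ and a real monic polynomial $\chi$ of degree $d$, with $0\le d\le p$. Set

$$R(\zeta)=\chi(\zeta)e^{x\zeta}w(\zeta),\qquad \ell(P)=\frac1{2i}\int_{-i\infty}^{i\infty}P(\zeta)R(\zeta)\,d\zeta=\pi\,\chi(\partial_x)G_P(x).$$

**Proposition 4.** *The functional $\ell$ does not vanish identically on $\mathcal T_{p-d}$.*

*Proof of Theorem 6, assuming Proposition 4.* Choose a basis $P_1,\dots,P_n$ of $\mathcal T$ whose first $k$ elements span $\mathcal T_{n-k}$, for each $k$. Suppose that the Wronskian of $G_{P_1},\dots,G_{P_k}$ vanishes at $x$. Then some monic $\chi$ of degree $d\le k-1$ gives $\ell=0$ on $\mathcal T_{n-k}\supset\mathcal T_{p-d}$, contradicting Proposition 4.

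We now use Pólya's criterion [13]: if the $n$ initial Wronskians of $n$ smooth real functions have no zeros on an interval, then every nontrivial linear combination has at most $n-1$ zeros there. It shows that the real determinant $\det(G_{P_j}(x_l))$ has no zero on the chamber, which is connected. Finally, $\Delta_s$ is a nonzero constant multiple of this determinant. $\square$

To prove Proposition 4, we study the function

$$H(\theta)=\int_\theta^{\theta+i\infty}\omega(\theta-\zeta)^pR(\zeta)\,d\zeta,\qquad\operatorname{Im}\theta\ge0 .$$

The argument principle will bound from below the growth of $\arg H$ along the real line. If $\ell$ vanished on $\mathcal T_{p-d}$, a count of real zeros would give a strictly smaller upper bound. In the rest of this subsection, a star marks the objects belonging to $\chi=1$, with the same $x$.

**Lemma 3.** *The function $H$ has the following properties.*

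1. *We have $H(\theta)=e^{(x+is/2)\theta}U(\theta)$, where $U(\theta)=\sum_{l=0}^d\theta^lu_l(e^{i\theta})$. The $u_l$ are holomorphic in the unit disc and continuous on its closure. The function $u=u_d$ does not depend on $\chi$, and $u(0)\ne0$.*

2. *On $I_k=[(2k-1)\pi,(2k+1)\pi]$, the function $\operatorname{Im}(e^{-i\pi sk}H)$ agrees with some $S_k\in\mathcal T$, and*
$$S_0[\xi_1,\dots,\xi_p]=\ell\Big(\prod_{i=1}^p\omega(\xi_i-\cdot)\Big).\tag{A.3}$$
*Moreover, $S^*:=S_0^*$ is nonzero, and*
$$(2\pi k)^{-d}e^{-2\pi kx}S_k(\cdot+2\pi k)\to S^*\quad\text{in }\mathcal T\text{ as }|k|\to\infty.\tag{A.4}$$

3. *As $\theta$ tends to a real point $\tau$, we have $H(\theta)\sim C(\theta-\tau)^\mu\log^\varepsilon(\theta-\tau)$ for some $C\ne0$, $\mu\ge0$ and $\varepsilon\in\{0,1\}$. In case (a), $\varepsilon=0$ and either $\mu$ or $\mu+s$ is an integer.*

*Proof of Lemma 3.* (1) The substitution $\zeta=\theta+iy$ gives

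$$U(\theta)=i(-i)^p\int_0^\infty\sinh^p\Big(\frac{hy}2\Big)\,\chi(\theta+iy)\,e^{(ix-s/2)y}\,(1+e^{i\theta}e^{-y})^{-s}\,dy .$$

Expand $\chi(\theta+iy)$ in powers of $\theta$. For $|z|\le1$ we have $|1+ze^{-y}|\ge1-e^{-y}$, so dominated convergence applies because $hp<s<p+1$. An elementary Laplace integral gives
$$u(0)=\frac{i(-i)^p\,p!\,(h/2)^p}{\prod_j(\frac s2-ix-h\rho_j)}\ne0 .$$

(2) For $\theta$ in the interior of $I_k$, deform the path so that it runs along the real axis to $2\pi k$ and then upwards. The function $e^{-i\pi sk}R$ is real on the horizontal part. Hence

$$S_k(\theta)=\operatorname{Im}\Big(e^{-i\pi sk}\int_{2\pi k}^{2\pi k+i\infty}\omega(\theta-\zeta)^pR(\zeta)\,d\zeta\Big).$$

Since $\omega(\theta-\zeta)$ is linear in $v(\theta)$, this belongs to $\mathcal T$. Its polar form is obtained by replacing the power with a product. For $k=0$, reflection in the real axis gives (A.3).

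The products in (A.3) span $\mathcal T$, and $\ell^*(e^{ih\rho_j\theta})=\pi f_j(x)\ne0$ by (7). So $S^*\ne0$. The limit (A.4) follows from (1).

(3) Away from the odd multiples of $\pi$, the function $H$ continues holomorphically across the axis. At an odd multiple $\tau$, expand $\omega(\theta-\zeta)^p$ in exponentials and integrate the local expansions term by term. This gives $H=F_1+(\theta-\tau)^{-s}F_2$ in case (a), and $H=F_1+F_2\log(\theta-\tau)$ in case (b). Here $F_1,F_2$ are meromorphic at $\tau$, and they are not both zero by (1). The leading term has the stated form, and $\mu\ge0$ because $H$ is continuous. $\square$

By part (3), the real zeros of $H$ are isolated in the closed half-plane. Define $\psi=\frac1\pi\arg H$ along the real line, passing above each zero on a small semicircle. Then $\psi$ is continuous between zeros, has one-sided limits, and jumps by $-\mu$ at a zero. All jumps are downwards, which gives the following property.

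**Crossing property.** If $y<y'$ and $\psi(y+)<\lambda\le\psi(y'-)$, there is a first point $\theta\in(y,y']$ with $\psi(\theta-)=\lambda$. This point is strictly increasing in $\lambda$.

Call $a\in(-\pi,\pi)$ *regular* if $S^*(a)\ne0$ and $u$ has no zero on the segment $[0,e^{ia}]$. The first condition already gives $u(e^{ia})\ne0$, so all but countably many $a$ are regular. For $L\in\mathbb N$, write $a_\pm=a\pm2\pi L$.

**Lemma 4.** *Let $a$ be regular. For all large $L$, the numbers $\psi(a_\pm)\mp sL$ are not integers, and*

$$\lfloor\psi(a_+)-sL\rfloor-\lfloor\psi(a_-)+sL\rfloor\ge-d .\tag{A.5}$$

*Proof of Lemma 4.* Apply the argument principle to $U$ on the rectangle with base $[a_-,a_+]$ and height $L$, indented at the real zeros. On the three sides other than the base,
$$U(\theta)=\theta^du(e^{i\theta})\,(1+O(1/L)).$$
Along these sides, the argument of $\theta^d$ increases by $\pi d$. The factor $u(e^{i\theta})$ contributes nothing: the vertical sides cancel by periodicity, and on the top side it traces a closed curve near $u(0)\neq 0$. If $Z\ge0$ is the number of enclosed zeros, we obtain

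$$\psi(a_+)-\psi(a_-)=2sL-d+2Z+o(1).$$

By Lemma 3(1), both numbers $\psi(a_\pm)\mp sL$ converge modulo $1$ to $\frac1\pi\arg H^*(a)$. This limit is not an integer, because $S^*(a)\ne0$. For large $L$, the left side of (A.5) therefore equals $2Z-d$. $\square$

*Proof of Proposition 4 in case (a).* Suppose that $\ell=0$ on $\mathcal T_{p-d}$. By (A.3), $S_0[\pi^{(p-d)},\xi_1,\dots,\xi_d]=0$ for all $\xi_i$. Hence $S_0$ vanishes to order at least $d+1$ at $\pi$.

Put $\psi_k=\psi-sk$ on $I_k$, so that $S_k=|H|\sin\pi\psi_k$. We follow the integer $\lfloor\psi_k\rfloor$ from $a_-$ to $a_+$, using one-sided limits at the endpoints of each $I_k$.

*Inside the intervals.* By the crossing property, the increase of $\lfloor\psi_k\rfloor$ over a subinterval of $I_k$ is at most the number of distinct zeros of $S_k$ in its closure. If $S_k\equiv0$, then $\psi_k$ is integer-valued and does not increase at all. Since $h<1$, a nonzero element of $\mathcal T$ has at most $p$ zeros in $I_k$, counted with multiplicity. We obtain three bounds.

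- Each $I_k$ with $0<|k|<L$ contributes at most $p$.
- The interval $I_0$ contributes at most $p-d$, because of the multiple zero at $\pi$.
- For large $L$, the two partial intervals at the ends contribute at most $p$ together. Indeed, by (A.4) and Hurwitz's theorem, their contributions are bounded by the numbers of zeros of $S^*$, with multiplicity, in $[a,\pi]$ and in $[-\pi,a]$, and $S^*(a)\ne0$.

The total increase inside the intervals is at most $2Lp-d$.

*At the junctions.* At $\tau=(2k+1)\pi$ we have
$$\psi_{k+1}(\tau+)=\psi_k(\tau-)-s-\mu .$$
Since $s>p$, the integer part drops by at least $p$ at each of the $2L$ junctions.

At $\tau=\pi$ it drops by at least $p+1$. If $\mu>0$, this holds because $s+\mu\ge p+1$ by Lemma 3(3). If $\mu=0$, then $H(\pi)\ne0$ and $S_0(\pi)=0$, so $\psi_0(\pi-)$ is an integer and the drop is $\lceil s\rceil=p+1$.

Altogether, the left side of (A.5) is at most $(2Lp-d)-(2Lp+1)=-d-1$. This contradicts Lemma 4. $\square$

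In case (b), $S=\operatorname{Im}H$ is a trigonometric spline with knots $\tau_i$. We count its sign changes by knot insertion, an idea due to Lane and Riesenfeld [14]. We use it with polar forms [15] and in the trigonometric setting [16], and we prove what is needed.

The function $R$ is now meromorphic and real on the real axis. For real $y$ not a pole of $w$, define

$$\Lambda_y(\xi_1,\dots,\xi_p)=\frac1{2i}\int_{y-i\infty}^{y+i\infty}\prod_{i=1}^p\omega(\xi_i-\zeta)\,R(\zeta)\,d\zeta .$$

For $y$ in the interior of $I_k$, this equals $(-1)^{sk}S_k[\xi_1,\dots,\xi_p]$.

A *knot sequence* is a nondecreasing sequence $(\xi_i)_{i\in\mathbb Z}$ obtained from $(\tau_i)$ by inserting finitely many non-poles, each at most $p$ times. To each *window* $(\xi_{i+1},\dots,\xi_{i+p})$ we attach the coefficient

$$c_i=\Lambda_y(\xi_{i+1},\dots,\xi_{i+p}),\qquad y\in[\xi_i,\xi_{i+p+1}]\ \text{not a pole}.$$

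The choice of $y$ does not matter: a pole strictly between $\xi_i$ and $\xi_{i+p+1}$ occurs $s$ times in the window, so it is cancelled in the integrand. If a non-pole $\xi$ is inserted $p$ times, the window $\xi^{(p)}$ has coefficient $S(\xi)$. Sign changes of a sequence are counted after deleting its zeros.

**Lemma 5.** *Fix two windows, and insert a non-pole $\xi$ lying strictly to the right of the first and strictly to the left of the second. Then the number of sign changes of the coefficients from the first window to the second does not increase.*

*Proof of Lemma 5.* Let $\xi_m\le\xi\le\xi_{m+1}$. The new windows consist of $\xi,\xi_{i+1},\dots,\xi_{i+p-1}$, for $m-p<i\le m$. For these $i$,

$$\xi_i\le\xi\le\xi_{i+p},\qquad 0<\xi_{i+p}-\xi_i\le2\pi\lceil p/s\rceil<2\pi/h .$$

So $v(\xi)$ is a nonnegative combination of $v(\xi_i)$ and $v(\xi_{i+p})$. By multilinearity of $\Lambda_\xi$, the new coefficient is a nonnegative combination of $c_{i-1}$ and $c_i$. Placing it between these two terms creates no new sign change. The new coefficient sequence is a subsequence of the sequence obtained in this way. $\square$

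*Proof of Proposition 4 in case (b).* From now on, $c_i$ denotes the coefficients of the original sequence $(\tau_i)$.

*Step 1: a lower bound.* Let $a$ be regular and $L$ large. Since $S=|H|\sin\pi\psi$, Lemma 4 and the crossing property show that $S$ has at least $2Ls-d$ sign changes on $[a_-,a_+]$.

Insert $a_-$ and $a_+$, each $p$ times. Let $\mathbf c$ be the sequence of coefficients from the window $a_-^{(p)}$ to the window $a_+^{(p)}$. Further insertions make the values of $S$ at any finite set of intermediate non-poles appear, in order, among the coefficients. By Lemma 5 and the continuity of $S$,

$$\mathbf c\ \text{ has at least }\ 2Ls-d\ \text{ sign changes.}\tag{A.6}$$

The sequence $\mathbf c$ consists of the following three blocks, where consecutive blocks share one term:

- the initial block $(-1)^{sL}S_{-L}[a_-^{(p-i)},\tau_{-Ls+1},\dots,\tau_{-Ls+i}]$, for $i=0,\dots,p$;
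- the middle block $c_{-Ls},\dots,c_{Ls-p}$, which has $2Ls-p+1$ terms;
- the final block $(-1)^{sL}S_L[\tau_{Ls-i+1},\dots,\tau_{Ls},a_+^{(p-i)}]$, for $i=p,\dots,0$.

*Step 2: no $c_i^*$ vanishes.* For $\chi=1$, translation by $2\pi$ gives $c^*_{i+s}=(-1)^se^{2\pi x}c_i^*$. If one coefficient vanished, then one in every $s$ consecutive coefficients would vanish. The sequence $\mathbf c^*$ would have at most $2L(s-1)+O(1)$ sign changes, contradicting (A.6).

*Step 3: the end blocks.* Consider the two sequences

$$\big(S^*[\tau_{1-i},\dots,\tau_0,a^{(p-i)}]\big)_{i=p,\dots,0},\qquad\big(S^*[a^{(p-i)},\tau_1,\dots,\tau_i]\big)_{i=0,\dots,p}.\tag{A.7}$$

Each entry is a homogeneous polynomial in $v(a)$. It is not identically zero, since its polar form takes the nonzero value $c^*_{-p}$ or $c_0^*$. We can therefore choose a regular $a$ at which no entry vanishes.

Joined at their common term $S^*(a)$, the two sequences arise from $c^*_{-p},\dots,c^*_0$ by inserting $a$ exactly $p$ times. By Lemma 5, they have at most $p$ sign changes together. By (A.4), for large $L$ they have the same sign patterns as the final and initial blocks of $\mathbf c$, up to an overall sign in each block. So the two end blocks have no zero terms, and at most $p$ sign changes together.

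*Step 4: the middle block.* Suppose that $\ell=0$ on $\mathcal T_{p-d}$. For $-d\le i\le0$, the window of $c_i$ contains $\tau_1,\dots,\tau_{p-d}$, and we may take $y=0$ in its definition. By (A.3),
$$c_{-d}=\dots=c_0=0 .$$
The middle block thus has at most $2Ls-p-(d+1)$ sign changes. The shared terms are nonzero, so the counts for the three blocks add. Hence $\mathbf c$ has at most $2Ls-d-1$ sign changes, contradicting (A.6). $\square$

### Appendix A.5. Proofs of Theorems 1, 2, and 3

*Proof of Theorem 1.* Necessity is Theorem 5. For sufficiency, the case $n=1$ follows from Proposition 3, since then $f_1>0$. The case $r\in\mathbb N$ is Proposition 2.

It remains to treat $p\ge1$ and non-integer $r>1$, with $s\in\mathcal W_n$ and $\lfloor r\rfloor s\ge p$.

- If $s\le p$, then $s$ is an integer and $r>\lfloor r\rfloor\ge\lceil p/s\rceil$. Case (b) of Theorem 6 applies.
- If $s>p$, write $s=s_0+k$ with $s_0\in[p,p+1)$ and $k\ge0$ an integer. Then $s_0$ falls under case (a), or under case (b) if $s_0=p$.

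In either situation, Proposition 3 shows that $K_{r,s}$ is positive definite. $\square$

*Proof of Theorem 2 and Corollary 1.* The sufficient condition follows by restricting Theorem 1 to real matrices. The necessary condition is Theorem 5. The two coincide for $r<1$, and Proposition 2 closes the gap for $r\in\mathbb N$.

For the corollary, Remark 1 reduces the question to $\alpha=\beta$ and $r=2\alpha$. If $r<1$, then $N(r,s/g)=1$ for every $s$. If $r\ge1$ and $s\ge n-1$, then $N(r,s)\ge n$. $\square$

*Proof of Theorem 3.* (1) By scaling, take $\gamma=1$. On operators that differ from $I$ only on a fixed $n$-dimensional subspace, (5) shows that the kernel is $K_{r,s}$ on $\mathbb P_n(\mathbb F)$. Theorem 5, applied for every $n$, gives necessity.

Conversely, let $r,s/g\in\mathbb N$. Replace each operator $I+A$ by $I+\Pi_nA\Pi_n$, where the $\Pi_n$ are finite-rank orthogonal projections increasing to $I$. The resulting Gram matrices are positive semidefinite by Proposition 2. They converge to the original Gram matrix, because $\Pi_nA\Pi_n\to A$ in trace norm and the divergence is continuous in that norm [1, Theorem 19].

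(2) Suppose that the kernel is positive definite on $\mathrm{PTr}(\mathcal H)$. Restrict it to the operators $e^u\operatorname{diag}(e^{t_1},\dots,e^{t_k},1,1,\dots)$. By (5), it becomes a translation-invariant kernel on $\mathbb R^{1+k}$, which is integrable in $t$ because $|c'(u)|<r/2$. Integrating over $t$, as in the proof of Theorem 4, shows that $e^{-sc(u)}J(u)^k$ is a positive definite function of $u$, where

$$J(u)=\int_{\mathbb R}\exp\big(-s[c(u+t)-c(u)-c'(u)t]\big)\,dt .$$

Hence $e^{-sc(u)}J(u)^k\le J(0)^k$ for all $k$, which forces $J(u)\le J(0)$. But the integrand tends pointwise to $1$ as $u\to\infty$, so $J(u)\to\infty$ by Fatou's lemma. This is a contradiction. $\square$
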